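# Expected linear time for presorted stepwise location problems on the real line

Claude

*Autonomous unpublished manuscript*

We study the location of at most $p$ facilities among $n$ sorted points on a line, with setup costs and monotone service costs. When the service costs are given as $M$ steps, each an interval of sites with a penalty, a randomized algorithm finds an exact optimum in $O(n+M)$ expected time for every $p$. In particular, the $p$-coverage problem takes expected linear time after sorting. We also obtain matching bounds, for $M\ge n$, when the costs can only be evaluated, and an output-sensitive bound for the $p$-median problem.

facility location, coverage problems, median problems, parametric search, computational complexity

## 0. Introduction

Hassin and Tamir [10] introduced a location model on the line which contains the $p$-median, $p$-coverage and plant location problems. They solved the general model and the $p$-coverage problem in $O(n^2)$ time, and the linear case and two coverage subcases in $O(pn)$ time. Chen and Wang [4] gave subquadratic bounds for the median and coverage problems. These models ask for a lightest path with a bounded number of arcs in a Monge network. Following [1,13,14], Chi and Lian [5] recently solved that problem with $O(n\log(2+\min\{p,n-p\}))$ operations and evaluations of arc weights. For coverage without setup costs, Brank and Hočevar [3] solve the Lagrangian relaxation in linear time and bisect on its multiplier.

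We show that the constraint on the number of facilities need not cost even a logarithmic factor. Any instance of the general model can be described by $M<n^2$ steps, and from this description we solve it in $O(n+M)$ expected time. For the $p$-coverage problem this is $O(n)$ after sorting the ends of the coverage intervals, and the two subcases of [10] need no such sorting. If the steps must be found by evaluating the cost functions, the expected complexity is $\Theta(M\log(2n^2/M))$ for $M\ge n$. For the $p$-median problem we do not obtain linear time in general. Our expected bound is $O(n\log\sigma)$, where $\sigma\ge2$ bounds the index gaps in all optimal solutions.

The main new tool is a deterministic linear time procedure which finds the multiplier at which a prescribed decision of the dynamic program changes. We use it in a prune-and-search scheme in the sense of Megiddo [11]. The pruning borrows two ideas from planar shortest paths: parametric trees move monotonically [7], and arcs that no longer change can be contracted [6].

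Throughout, the points are given in sorted order. We use a random access machine with unit cost real arithmetic and $O(\log n)$-bit words for indices. Randomization affects only the running times.

## 1. The general model

Let $v_1<\dots<v_n$ be points on the line. Point $v_i$ has a real setup cost $C_i$ and a real nondecreasing disutility function $f_i$ with $f_i(0)=0$. The model of [10] is

$$
\operatorname*{Minimize}_{S\subseteq\{1,\dots,n\},\ 1\le |S|\le p}\quad \sum_{j\in S}C_j+\sum_{i=1}^n f_i\Big(\min_{j\in S}|v_i-v_j|\Big). \tag{1.1}
$$

Fix $i$, and let $0=\varphi_0<\dots<\varphi_{m_i}$ be the distinct values of $f_i(|v_i-v_j|)$, $j=1,\dots,n$. For $1\le r\le m_i$, the set $I=\{j:f_i(|v_i-v_j|)<\varphi_r\}$ is an interval of indices. We call it a *step*, with *penalty* $b_I=\varphi_r-\varphi_{r-1}$. The disutility of $v_i$ is the total penalty of its steps that $S$ misses. With $M=\sum_i m_i\le n(n-1)$ steps in all, (1.1) becomes

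$$
\operatorname*{Minimize}_{1\le |S|\le p}\quad \sum_{j\in S}C_j+\sum_{I:\,I\cap S=\emptyset}b_I. \tag{1.2}
$$

**Theorem 1.** *Given real costs $C_1,\dots,C_n$ and any $M$ intervals of indices with nonnegative penalties, an optimal solution of (1.2) can be found in $O(n+M)$ expected time, for every $p\ge1$.*

The proof occupies Sections 1–4. First add the interval $[1,n]$ with penalty $1+\sum_j|C_j|$, so that the empty set is never optimal. On the nodes $0,\dots,n+1$ define, with $C_{n+1}=0$,

$$
w(x,y)=C_y+\sum\{b_I: I\subseteq[x+1,y-1]\},\qquad x<y. \tag{1.3}
$$

We seek a lightest path with at most $k=p+1$ arcs from node $0$ to the *sink* $n+1$.

A *Monge network* is a network on integer nodes, with arcs directed upwards and all nodes reachable from $0$, which has the following property. If $(x,y')$ and $(x',y)$ are arcs with $x\le x'$ and $y\le y'$, then

$$
(x,y),\ (x',y')\ \text{are arcs, and}\quad w(x,y)+w(x',y')\le w(x,y')+w(x',y). \tag{1.4}
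$$

Each term of (1.3) satisfies this inequality, so our network is of this kind.

The *$\lambda$-length* of a path is its weight plus $\lambda$ times its number of arcs. Call $\lambda$ *generic* if paths with different numbers of arcs have different $\lambda$-lengths. We write $\theta^-$ and $\theta^+$ for generic values immediately below and above $\theta$. Computations at these values use lexicographically ordered pairs. For generic $\lambda$, let $D_\lambda(y)$ be the least $\lambda$-length of a path from $0$ to $y$, and let $\pi_\lambda(y)$ be the largest predecessor of $y$ on such a path.

The following facts are known for complete networks [1,2,5,14]. We include the proof since our networks will lose arcs.

**Lemma 1.** *In a Monge network:*

(a) *Among the lightest $q$-arc paths between two nodes, one is componentwise largest. We call it canonical. Its subpaths are canonical.*

(b) *Let $P$ and $Q$ be canonical paths with the same ends and with $q$ and $q+1$ arcs. Number their nodes backwards, so that $P_0=Q_0$ is the last node. Then*

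$$
Q_{\ell+1}\le P_\ell\le Q_\ell,\qquad 0\le \ell\le q. \tag{1.5}
$$

(c) *Two paths with the same ends and with $q$ and $r$ arcs, $q<m<r$, can be turned in $O(r)$ time into two such paths with $m$ and $q+r-m$ arcs and no larger total weight.*

(d) *$\pi_\lambda(y)$ is nondecreasing in $y$ and nonincreasing in $\lambda$.*

**Proof.** Let $X$ and $Y$ be paths with equally many arcs. By (1.4), their componentwise minimum and maximum are paths of no larger total weight. Suppose that both are lightest for their ends, and that the ends of $X$ do not exceed the respective ends of $Y$. Then the maximum is lightest for the ends of $Y$. This gives (a), and shows that $X\le Y$ if $Y$ is canonical. Comparing $P$ with the first and the last $q$ arcs of $Q$ gives (b).

For (c), take the minimum and maximum of $(X_0,\dots,X_q)$ and $(Y_{m-q},\dots,Y_m)$, here numbered forwards. Prefix $Y_0,\dots,Y_{m-q}$ to the maximum, and append $Y_m,\dots,Y_r$ to the minimum.

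For (d), if $y<y'$ and $\pi_\lambda(y')<\pi_\lambda(y)$, then (1.4) makes $\pi_\lambda(y)$ an optimal predecessor of $y'$, a contradiction. Finally, the number of arcs on a shortest path to $y$ is nonincreasing in $\lambda$, and (b) applies. ∎

By (c), the least weight of a $q$-arc path between two nodes is a convex function of $q$ on an interval of integers. Let $W(q)$ be this function for $0$ and the sink, and let $\kappa(\lambda)$ be the number of arcs on a shortest path between them. If $\kappa(0^+)\le k$, that path solves the problem. Otherwise

$$
\lambda^*=W(k)-W(k+1) \tag{1.6}
$$

is positive, and for generic $\lambda$ we have $\kappa(\lambda)>k$ exactly when $\lambda<\lambda^*$.

The shortest paths at $(\lambda^*)^+$ and $(\lambda^*)^-$ are both shortest at $\lambda^*$. From them Lemma 1(c) produces a $k$-arc path which is shortest at $\lambda^*$. Since $\lambda^*>0$, no path with at most $k$ arcs is lighter. It remains to find $\lambda^*$.

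## 2. A compact form for the network

Consider a Monge network in which every node can reach the sink. A node with at least two entering arcs is a *row*. The tail of an arc entering a row is a *column*. A node may be both. Let the rows be $y_1<\dots<y_t$ and the columns $x_1<\dots<x_s$. We often identify them with their indices.

By (1.4), if a predecessor of a later row does not exceed a predecessor of an earlier row, then both are predecessors of both rows. Hence the predecessors of $y_j$ form an interval $[L_j,R_j]$ of columns, its *range*, and $L_j$ and $R_j$ are nondecreasing in $j$.

The *anchor* of a node $x$ is the first row, or node $0$, reached by following entering arcs backwards from $x$. It may be $x$ itself. The path from the anchor to $x$ is the *chain* of $x$.

A *table* for the network lists the rows, columns and ranges. For each column and for the sink, it stores the anchor and the weight and number of arcs of the chain. It also stores numbers $u_i,z_j$ and a list $E$ of *entries* $(g,h,b)$, with $b\ge0$, such that

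$$
w(x_i,y_j)=u_i+z_j+\sum\{b:(g,h,b)\in E,\ i\le g,\ j>h\},\qquad L_j\le i\le R_j. \tag{2.1}
$$

We require every entry to satisfy

$$
1\le h<t,\qquad L_{h+1}\le g<R_h. \tag{2.2}
$$

Formula (2.1) is the representation of a Monge matrix by its core, used in [9,12]. The *size* of the table is $N=s+t+|E|$, which may be much smaller than the number of nodes. Each row is the anchor of a column or of the sink. Thus $t\le s+1$, and since $s=0$ forces $t=0$, also $t\le2s$.

We use two reductions.

**Reduction A.** Replace the ranges by nonempty subintervals $[L'_j,R'_j]$, with $L'_j$ and $R'_j$ nondecreasing.

**Reduction B.** Delete all arcs from a given set of columns into rows, leaving each row at least one entering arc.

After either reduction we discard the nodes that cannot reach the sink.

**Lemma 2.** *Each reduction gives a Monge network. Its table can be computed in $O(N)$ time and has no more rows, columns or entries than before. An entry survives Reduction A only if $L'_{h+1}\le g<R'_h$.*

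**Proof.** Property (1.4) is trivial unless $x<x'$ and $y<y'$, and then $y$ and $y'$ were both rows. If $(x,y')$ and $(x',y)$ survive, so do $(x,y)$ and $(x',y')$. In Reduction A this follows from the monotonicity of the new ranges. In Reduction B neither column belongs to the deleted set. Discarding nodes also preserves (1.4).

To restore (2.2) for the new ranges, drop each entry with $h=t$ or $g<L_{h+1}$, since it contributes to no arc. If $h=0$ or $g\ge R_h$, no arc has both $i>g$ and $j\le h$. The contribution is then $b\,\mathbf 1_{i\le g}+b\,\mathbf 1_{j>h}-b$. All such entries are absorbed into $u$ and $z$ by prefix sums. Whenever columns or rows are removed, replace $g$ and $h$ by the numbers of surviving indices not exceeding them, and restore (2.2) again.

Under (2.2), no entry contributes to the arc from column $R_j$ to row $j$. We therefore know the weight of the arc entering a row that is left with one predecessor. One increasing pass removes these rows from the table and updates the chains.

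Finally, mark the anchor of the sink. In one decreasing pass, mark the columns in the range of each marked row, and their anchors. Each column is handled once because the ranges are monotone. Remove the unmarked rows and columns. ∎

Formula (1.3) has the form (2.1), with one entry per interval. The same operations turn it into a table of size $O(n+M)$ in linear time.

We next need a *queue* of keys placed at positions $1,\dots,m$. It supports four operations:

- insert a key beyond all positions used so far;
- delete the keys in an initial segment;
- add $b\ge0$ to the keys in an initial segment;
- report the last minimum.

Keys may be lexicographically ordered vectors of fixed length. A key that is not smaller than some later key will never be reported and can be removed. The remaining keys increase, and we store the first, the last and the successive differences. An addition changes at most one difference, after which keys are removed until all differences are positive.

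To locate that difference we need the last remaining position in a given initial segment. For this we unite each removed or skipped position with its left neighbor. Gabow and Tarjan [8] perform $m'$ union and find operations on $m$ elements in $O(m+m')$ time when the unions follow the edges of a tree known in advance. Here the tree is a path, so $m'$ queue operations take $O(m+m')$ time. Disjoint sets are also used for the relaxed coverage problem in [3].

**Lemma 3.** *For $\lambda=\theta^\pm$, the values of $D_\lambda$ at all rows and columns, the values of $\pi_\lambda$ at all rows, and $\kappa(\lambda)$ can be computed in $O(N)$ time.*

**Proof.** Scan the rows in increasing order, keeping columns in a queue. At row $j$, apply the entries with $h=j-1$. Insert the new columns up to $R_j$ with keys $D_\lambda(x_i)+u_i$, and delete those below $L_j$. The distances of the new columns are known from their anchors, and by (2.2) no earlier entry concerns them. The last minimum gives $\pi_\lambda(y_j)$ and $D_\lambda(y_j)$. The chain of the sink then gives $\kappa(\lambda)$. ∎

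## 3. Locating a breakpoint

A *test* $(y,J,g)$ consists of a row $y$, an interval $J$ of columns in its range, and an integer $g$. Its outcome at a generic $\lambda$ is *left* if the largest $i\in J$ minimizing $D_\lambda(x_i)+w(x_i,y)$ is at most $g$, and *right* otherwise.

Let $H$ be obtained by deleting the nodes beyond the last column of $J$, except $y$, and the arcs entering $y$ from outside $J$. This is a Monge network, and the minimizer above is $\pi_\lambda(y)$ in $H$. By Lemma 1(d), the outcome changes at most once as $\lambda$ increases, from right to left.

The test is *open* on $(\alpha,\beta)$ if it is right at $\alpha^+$ and left at $\beta^-$. This can be checked in $O(N)$ time. The value at which the outcome changes is its *breakpoint*.

**Lemma 4.** *The breakpoint of an open test can be computed deterministically in $O(N)$ time.*

**Proof.** We work in $H$, where $y$ is still a row. Call a path ending at $y$ left or right according as its last arc leaves a column $i\le g$ or $i>g$. By Lemma 1 there is a $q$ such that the canonical $q$-arc path $P$ from $0$ to $y$ is left, and the canonical $(q+1)$-arc path $Q$ is right. By convexity, the breakpoint is $w(P)-w(Q)$. We compute these two weights without knowing $q$.

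*The recursion.* A *record* $(x,\ell)$ holds the weight and the side of some $\ell$-arc path from $x$ to $y$. We call $\ell$ its count. Node $y$ has only the record $(y,0)$, of weight zero. Scan the other nodes in decreasing order. The *candidates* for $(x,\ell)$ are the arcs $(x,x')$, each followed by a retained record $(x',\ell-1)$. The lightest candidate, if any, forms the record, with ties resolved in favor of a right one. Two rules limit the work.

**Rule 1.** A row, or node $0$, retains only its left record of largest count and its right record of smallest count. Other nodes retain all their records.

**Rule 2.** Let $\mu(x)$ be the largest count retained at a row greater than $x$. If $\ell<\mu(x)-1$, candidates for $(x,\ell)$ whose first arc enters a row are ignored.

*Correctness.* Number $P$ and $Q$ backwards as in (1.5), and put $Q_\ell=0$ for $\ell>q+1$. Define

$$
\tau(x)=\min\{\ell:Q_\ell\le x\},
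$$

a nonincreasing function of $x$. We prove the following for all $x<y$ by downward induction.

(i) If $x=P_\ell$ with $\ell\le q$, or $x=Q_\ell$ with $\ell\le q+1$, then $(x,\ell)$ is formed and has the weight of the part of that path from $x$ to $y$.

(ii) A record $(x,\ell)$ is left if $\ell\le q$ and $x\le P_\ell$. It is right if $x\ge Q_\ell$.

(iii) The records in (i) are retained.

(iv) If $(x,\ell)$ is formed for some $\ell>\tau(x)$, then $(x,\tau(x))$ is formed.

By (ii), (iv) and Rule 1, no row $x'>x$ retains a count above $\tau(x')$. Hence $\mu(x)\le\tau(x)$, and Rule 2 ignores nothing when $\ell\ge\tau(x)-1$. This covers the case $x\ge Q_\ell$ and, by (1.5), the case $x=P_\ell$. Assertion (i) follows, since the next arc of $P$ or $Q$ supplies a candidate of least possible weight.

Assertion (ii) is immediate for $\ell=1$. Let $\ell\ge2$, let $(x,x')$ be the first arc of the record, and let $B(\cdot)$ denote the weights of records of count $\ell-1$.

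Suppose that $x\le P_\ell$ and the record is right. By induction $x'>P_{\ell-1}$, so (1.4) gives the arcs $(x,P_{\ell-1})$ and $(P_\ell,x')$. The candidate through $P_{\ell-1}$ is not ignored. This was shown above if $x=P_\ell$. Otherwise $x'$ has two entering arcs and is a row, so Rule 2 cannot be in force for $(x,\ell)$. Therefore

$$
w(x,x')+B(x')\le w(x,P_{\ell-1})+B(P_{\ell-1}).
$$

Adding (1.4), we obtain

$$
w(P_\ell,x')+B(x')\le w(P_\ell,P_{\ell-1})+B(P_{\ell-1}).
$$

Since $x'>P_{\ell-1}$, this contradicts the choice of $P$ as canonical.

Suppose that $x\ge Q_\ell$ and the record is left. By induction $x'<Q_{\ell-1}$, so $\ell\le q+1$ and (1.4) gives the arcs $(Q_\ell,x')$ and $(x,Q_{\ell-1})$. The latter supplies a right candidate, which by the tie rule must be strictly heavier:

$$
w(x,x')+B(x')<w(x,Q_{\ell-1})+B(Q_{\ell-1}).
$$

Adding (1.4) gives $w(Q_\ell,x')+B(x')<w(Q_\ell,Q_{\ell-1})+B(Q_{\ell-1})$, contrary to the optimality of $Q$. This proves (ii).

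By (1.5) and (ii), all records at $P_\ell$ of count above $\ell$ are right, and all records at $Q_\ell$ of count below $\ell$ are left. This proves (iii).

For (iv), put $\tau=\tau(x)$, so that $Q_\tau\le x<Q_{\tau-1}$. Let $(x,x')$ be the first arc of $(x,\ell)$. If $x'\le Q_{\tau-1}$, then (1.4) gives the arc $(x,Q_{\tau-1})$, which supplies a candidate for $(x,\tau)$.

Otherwise $\tau(x')\le\tau-1<\ell-1$. Thus $x'$ retains a count above $\tau(x')$ and is not a row. By induction it also retains $(x',\tau(x'))$. If $\tau(x')\le\tau-2$, then $x<Q_{\tau-1}<Q_{\tau-2}\le x'$, and (1.4) gives a second arc $(Q_{\tau-1},x')$ entering $x'$, which is impossible. So $\tau(x')=\tau-1$, and $(x,x')$ supplies a candidate for $(x,\tau)$.

This completes the induction. The two records retained at node $0=P_q=Q_{q+1}$ have weights $w(P)$ and $w(Q)$.

*Implementation.* Call the best admissible candidate for $(x,\ell)$ whose first arc enters a row a *direct* record. By Rule 2, a column has at most three direct records, of counts $\mu-1,\mu,\mu+1$, where $\mu=\mu(x)$.

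Nothing is discarded or ignored along a chain. Hence the records of a row, or of node $0$, are obtained by extending the direct records of the columns anchored there along their chains, and taking the best for each count. We use an array indexed by counts, allocated once for the whole algorithm and cleared at the positions used. This takes $O(N)$ time in total, without visiting the interior nodes of chains.

Direct records of count 1 use the arcs into $y$, whose weights are found in one pass over the table. For the others, keep one queue for each of the counts $\mu-2,\mu-1,\mu$. Its positions are the rows of $H$ other than $y$, in decreasing order. On reaching column $i$:

1. For each row with $R_j=i$, insert its retained records of these counts into the corresponding queues. The key is the weight plus $z_j$, with the side as a second component.
2. Delete the rows with $L_j>i$.
3. For each entry $(i,h,b)$, add $b$ to the rows $j>h$.

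The rows in step 3 form an initial segment, and by (2.2) none of them is inserted later. The three minima, increased by $u_i$, are therefore the direct records.

The value $\mu$ never decreases during the scan. A count that leaves the triple never returns, and a count that joins it has had no record to insert before. So three queues suffice, each emptied when it is reassigned. The total effort is $O(N)$. ∎

## 4. A parametric approach for the general model

We maintain an interval $(\alpha,\beta)$ containing $\lambda^*$, and the table of a subnetwork that contains a shortest path to the sink for every generic $\lambda$ in this interval.

**Narrowing.** Given a list $T$ of tests, draw 327 of them independently and uniformly (none if $T$ is empty). For each in turn, if it is open on the current interval, compute its breakpoint $\theta$. If $\kappa(\theta^+)>k$, set $\alpha=\theta$. If $\kappa(\theta^-)\le k$, set $\beta=\theta$. Otherwise $\theta=\lambda^*$, and the search stops.

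Narrowing takes $O(N)$ time by Lemmas 3 and 4. Let $U$ be the number of tests in $T$ that remain open, with $U=0$ if the search stops. Order the initially open tests whose breakpoints are at least $\lambda^*$ by nondecreasing breakpoint. The $i$th remains open only if none of the first $i$ is drawn. The same argument applies below $\lambda^*$, so

$$
\mathbb E\,U\le2\sum_{i=1}^{|T|}\Big(1-\frac i{|T|}\Big)^{327}\le\frac{|T|}{164}. \tag{4.1}
$$

**Lemma 5.** *Given a table of size $N$ for a Monge network with at most $n+2$ nodes, and $\alpha<\beta$ with $\kappa(\alpha^+)>k\ge\kappa(\beta^-)$, the value (1.6) can be found in $O(n+N)$ expected time.*

**Proof.** We repeat a round of two phases until the search stops.

*Phase 1.* For $1\le j<t$, let $\Gamma_j$ list the numbers $L_{j+1}-1$ and $R_j$, and the number $g$ of each entry $(g,j,b)$, with repetitions. For each $g$ in $\Gamma_j$ take the tests

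$$
(y_j,[L_j,R_j],g),\qquad (y_{j+1},[L_{j+1},R_{j+1}],g).
$$

There are at most $4N$ tests. Apply Narrowing, and let $U_1$ of them remain open. Then apply Reduction A with

$$
L'_j=\pi_{\beta^-}(y_j),\qquad R'_j=\pi_{\alpha^+}(y_j).
$$

By Lemma 1(d) this is legitimate, and it keeps the arcs $(\pi_\lambda(y),y)$ for all generic $\lambda\in(\alpha,\beta)$. A surviving entry $(g,j,b)$ has $L'_j\le L'_{j+1}\le g<R'_j$, so its first test is open. Thus at most $U_1$ entries survive.

Call two consecutive rows *staggered* if their ranges intersect but differ. We claim that rows $j$ and $j+1$ are not staggered if none of the tests from $\Gamma_j$ is open. If their new ranges differ, then for $\lambda=\alpha^+$ or $\lambda=\beta^-$ we have

$$
i=\pi_\lambda(y_j)<\pi_\lambda(y_{j+1})=i'.
$$

Suppose that no $g$ in $\Gamma_j$ satisfies $i\le g<i'$. Then $L_{j+1}\le i$ and $R_j\ge i'$, so both columns lie in both old ranges. Moreover, by (2.1), the difference $w(x_{i'},y)-w(x_i,y)$ is the same for $y=y_j$ and $y=y_{j+1}$. This makes $i'$ optimal for $y_j$, contradicting the maximality of $i$.

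Hence such a $g$ exists. Its two tests are not open, so $R'_j\le g<L'_{j+1}$, which proves the claim.

There are therefore at most $U_1$ staggered pairs. Removing rows does not increase this number. Indeed, if two ranges intersect but differ, all ranges between them share a column, and two consecutive ones differ.

*Phase 2.* In the new table, call columns $i$ and $i+1$ *linked* if some range contains both. Call them *twins* if they lie in exactly the same ranges and no entry has $g=i$.

If linked columns do not lie in the same ranges, there are two consecutive rows of which one contains both and the other exactly one. These rows, say $j$ and $j+1$, are staggered, and $i$ equals $R_j$ or $L_{j+1}-1$. Counting the entries as well, at most $3U_1$ linked pairs are not twins.

Partition the columns into maximal runs of twins, allowing runs of length one. For each run $J$, choose a row $y$ whose range contains it, and take the tests $(y,J,g)$ with $g,g+1\in J$. There are at most $N$ tests. Apply Narrowing, and let $U_2$ of them remain open.

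Let $i_J(\lambda)$ be the largest minimizer of $D_\lambda(x_i)+u_i$ over $J$. By (2.1), it is the largest best column of $J$ for every row whose range contains $J$. In particular it determines the outcomes of these tests, and it is nonincreasing in $\lambda$. Apply Reduction B, keeping in each run only the columns

$$
i_J(\beta^-)\le i\le i_J(\alpha^+).
$$

Again the arcs $(\pi_\lambda(y),y)$ survive for all generic $\lambda\in(\alpha,\beta)$. This step is a parametric counterpart of the matrix compression in [9].

*The size after a round.* Consecutive kept columns of a run correspond exactly to its open tests. Any other linked pair in the resulting table joins two runs that were linked before. So there are at most $U_2+3U_1$ linked pairs. Every column of a table belongs to a linked pair, and hence the new table has $s\le2U_2+6U_1$. Its size satisfies

$$
N'\le3s+U_1\le19U_1+6U_2.
$$

Put $N'=0$ if the search has stopped. By (4.1),

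$$
\mathbb E\,N'\le\frac{19\cdot4+6}{164}\,N=\frac N2.
$$

A round takes $O(N)$ time, and the expected sum of the sizes over all rounds is at most twice the initial size. The size stays positive until the search stops, because $\kappa(\alpha^+)\ne\kappa(\beta^-)$ requires two different paths to the sink. Thus the search stops with probability one, within the stated expected time. ∎

To prove Theorem 1, build the table of (1.3) and compute $\kappa(0^+)$. If it exceeds $k$, apply Lemma 5 with

$$
\alpha=0,\qquad \beta=1+2\sum_j|C_j|+\sum_Ib_I.
$$

Then recover the solution in the original network, using Lemma 3 and Lemma 1(c) as in Section 1. The expected effort is $O(n+M)$.

## 5. The stepwise case

In the $p$-coverage problem, $f_i(x)$ is $0$ for $x\le r_i$ and $b_i$ otherwise. Each point contributes the single interval $\{j:|v_i-v_j|\le r_i\}$. Given these intervals, Theorem 1 solves the problem in $O(n)$ expected time, for arbitrary setup costs and every $p$.

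The intervals can be found in $O(n\log n)$ time by binary search. They can be found in $O(n)$ time if the numbers $v_i\pm r_i$ are presorted, or by radix sorting if the positions and radii are integers of magnitude $n^{O(1)}$. The two subcases solved in $O(pn)$ time in [10] need neither assumption.

**Subcase I.** All $b_i$ are infinite. Put $a(0)=1$. For $j\ge1$, let $a(j)$ be the first index $i>j$ with $v_i-r_i>v_j$, if there is one. Let $e(i)$ be the largest index with

$$
v_{e(i)}\le\min_{l\ge i}(v_l+r_l).
$$

As with the similar sequences in [10], both are nondecreasing and can be generated in $O(n)$ time. We claim that $S$ covers all points if and only if it meets every interval $K_j=[j+1,e(a(j))]$.

A coverage interval starting at $j+1$ belongs to a point $i\ge a(j)$, so it contains $K_j$. Conversely, let $l$ attain the minimum defining $e(a(j))$. Then $v_l\ge v_{a(j)}$ and $r_l\le r_{a(j)}$, so the coverage interval of $v_l$ lies in $K_j$. This proves the claim.

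Give each $K_j$ the penalty $1+2\sum_i|C_i|$. Theorem 1 then finds an optimal cover, or shows that none exists, in $O(n)$ expected time.

**Subcase II.** All radii are equal. The two sequences of interval ends are already sorted, and the expected time is again $O(n)$.

## 6. The case of arbitrary disutilities

We return to the assumption of [10] that each $f_i$ is available only through evaluations taking constant time. The number $M$ of steps need not be known.

**Theorem 2.** *Under this assumption, (1.1) can be solved in $O(n+M\log(2n^2/M))$ expected time, where the second term is zero if $M=0$. Conversely, for $9\le n\le M\le n^2$, any randomized algorithm that always returns the optimal value makes $\Omega(M\log(2n^2/M))$ expected evaluations on some instance with at most $M$ steps.*

**Proof.** On each side of $i$, the sequence $f_i(|v_i-v_j|)$ is monotone and changes at most $m_i$ times. Recursively bisect every segment whose end values differ. At depth $d$ there are at most $\min\{2^d,m_i\}$ such segments, so all changes are found in $O(1+m_i\log(2n/m_i))$ time. Merging the two sides by value gives the steps of $v_i$. The upper bound follows from concavity and Theorem 1.

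For the lower bound take $v_j=j$, $p=1$, and

$$
h=\lfloor n/3\rfloor,\qquad m=\min\{\lfloor M/(2h)\rfloor,\lfloor(h-1)/2\rfloor\},\qquad K=\lfloor(h-1)/m\rfloor\ge2.
$$

The middle sites $h+1,\dots,2h$ have zero setup cost, and all others have a prohibitive cost. Among the midpoints between consecutive middle sites, fix $m$ disjoint groups of $K$ consecutive midpoints. For $i=1,\dots,h$, choose a set $A_i$ containing one midpoint from each group, and put

$$
f_i(x)=|\{a\in A_i:a<v_i+x\}|,\qquad f_{2h+i}(x)=|\{a\in A_i:a>v_{2h+i}-x\}|.
$$

All other disutilities vanish. This gives $K^{mh}$ instances, each with $2mh\le M$ steps, in which every middle site has objective value $mh$. Within this family each evaluation has at most two possible answers.

Fix the random choices of the algorithm, and suppose that two members $A\ne A'$ give the same sequence of answers. Interchanging them if necessary, there are an $i$ and a middle site with fewer points of $A_i$ than of $A'_i$ to its left. In instance $A$, replace $f_{2h+i}$ by its counterpart from $A'$. The answers do not change, but that site now has value less than $mh$, a contradiction.

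The runs therefore form a binary tree with $K^{mh}$ leaves. Its average depth is at least $mh\log_2K=\Omega(M\log(2n^2/M))$. Averaging over the random choices completes the proof. ∎

The upper bound is always $O(n^2)$, and it is $o(n^2)$ whenever $M=o(n^2)$.

## 7. The linear case

Let $f_i(x)=a_ix$ with $a_i\ge0$, and allow arbitrary setup costs. Here $M$ may be quadratic, but we need not list the steps.

**Theorem 3.** *Let $\sigma\ge2$ be such that, for every optimal solution $S$, consecutive elements of $S\cup\{0,n+1\}$ differ by at most $\sigma$. Then the linear case can be solved in $O(n\log\sigma)$ expected time, without knowledge of $\sigma$.*

**Proof.** After $O(n)$ preprocessing, the arcs leaving $0$ or entering the sink can be evaluated in constant time. For the other arcs, (1.3) becomes

$$
w(x,y)=C_y+\min_{x<j\le y}\Big\{\sum_{i=x}^{j-1}a_i(v_i-v_x)+\sum_{i=j}^{y}a_i(v_y-v_i)\Big\}.
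$$

Prefix sums and a binary search for the midpoint give this value in $O(\log(y-x+1))$ time. All arcs entering one node can be evaluated in $O(n)$ time by moving the midpoint.

We first show that Lemmas 3 and 4 take $O(n)$ time on the full network. A queue in Lemma 4 serves to compute $\min_{y>x}\{B(y)+w(x,y)\}$ for decreasing $x$, over the nodes $y$ that have been given a value $B(y)$. This minimum equals

$$
\min_{j>x}\Big\{F(j)+\sum_{i=x}^{j-1}a_i(v_i-v_x)\Big\},\quad\text{where}\quad F(j)=\min_{y\ge j}\Big\{B(y)+C_y+\sum_{i=j}^{y}a_i(v_y-v_i)\Big\}.
$$

These are the two recursions of [10, Section 2]. In terms of prefix sums, each is a lower envelope of lines with monotone slopes and monotone queries, and costs constant amortized time per node. Tie rules are imposed by infinitesimal terms in $B(y)$, which affect only the intercepts. We replace each queue by such a pair of envelopes, and use the mirror image in Lemma 3. Narrowing on the full network thus takes $O(n)$ time.

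Assume $\kappa(0^+)>k$, and initialize $(\alpha,\beta)$ as in Section 4. For $\gamma=2,4,16,256,\dots$ proceed as follows. Consider the $O(\gamma n)$ tests which ask whether $\pi_\lambda(y)\le x$, for $y-\gamma\le x<y$. The open ones are those with

$$
\max\{\pi_{\beta^-}(y),\,y-\gamma\}\le x<\pi_{\alpha^+}(y), \tag{7.1}
$$

so they can be counted and sampled in $O(n)$ time. Apply Narrowing to the open tests until at most $n$ remain, or until $\lambda^*$ is found. By (4.1) and Markov's inequality, the expected number of applications is $O(\log\gamma)$.

Keep the arcs $(x,y)$ satisfying (7.1) with equality also allowed on the right. There are at most $2n+1$ of them, and their weights take $O(n\log\gamma)$ time to compute. Both bounds in (7.1) are nondecreasing in $y$, so (1.4) is preserved. Discard the nodes that lie on no path from $0$ to the sink.

This network has a table of size $O(n)$, which can be built in linear time. For each pair $(g,h)$ satisfying (2.2), take the entry with

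$$
b=w(x_g,y_{h+1})+w(x_{g+1},y_h)-w(x_g,y_h)-w(x_{g+1},y_{h+1})\ge0.
$$

After subtracting the contributions of these entries, consecutive rows differ by a constant on their common columns. The numbers $u_i$ and $z_j$ can then be assigned row by row.

If the sink is reachable and $(\alpha,\beta)$ meets the hypothesis of Lemma 5 in this network, apply that lemma. Check its answer $\theta$ by computing $\kappa(\theta^\pm)$ in the full network. If any of these checks fails, pass to the next $\gamma$.

The attempt succeeds once $\gamma\ge2\sigma$. To see this, note that the canonical $k$-arc path is an optimal solution, so its arcs span at most $\sigma$ indices. By (1.5), those of the canonical $(k+1)$-arc path span at most $2\sigma$.

Let $(x,y)$ be an arc of either path. The part of the path ending at $y$ is canonical and is shortest at $\lambda^*$. Its number of arcs therefore lies between those of the shortest paths to $y$ at $\beta^-$ and $\alpha^+$. By (1.5),

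$$
\pi_{\beta^-}(y)\le x\le\pi_{\alpha^+}(y).
$$

Both paths are thus kept, and (1.6) has the same value in the two networks. The sum of $\log\gamma$ over all attempts is $O(\log\sigma)$, which gives the bound. ∎

We leave open whether Theorem 1 can be made deterministic, and whether the linear case can be solved in $O(n)$ time for all inputs.

## References

[1] A. Aggarwal, B. Schieber and T. Tokuyama, "Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications", *Discrete Comput. Geom.* **12** (1994) 263–280.

[2] W.W. Bein, L.L. Larmore and J.K. Park, "The $d$-edge shortest-path problem for a Monge graph", Technical report, 1992.

[3] J. Brank and T. Hočevar, "Cardinality-constrained interval stabbing problem", arXiv:2611.34089, 2026.

[4] D.Z. Chen and H. Wang, "New algorithms for facility location problems on the real line", *Algorithmica* **69** (2014) 370–383.

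[5] S. Chi and J. Lian, "A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs", arXiv:2611.37194, 2026.

[6] D. Das, E. Kipouridis, M. Probst Gutenberg and C. Wulff-Nilsen, "A simple algorithm for multiple-source shortest paths in planar digraphs", in: *Proc. Symposium on Simplicity in Algorithms*, 2022.

[7] J. Erickson, "Maximum flows and parametric shortest paths in planar graphs", in: *Proc. 21st ACM–SIAM Symposium on Discrete Algorithms*, 2010.

[8] H.N. Gabow and R.E. Tarjan, "A linear-time algorithm for a special case of disjoint set union", *J. Comput. System Sci.* **30** (1985) 209–221.

[9] P. Gawrychowski, E. Gorbachev and T. Kociumaka, "Core-sparse Monge matrix multiplication: Improved algorithm and applications", arXiv:2408.04613, 2024.

[10] R. Hassin and A. Tamir, "Improved complexity bounds for location problems on the real line", *Oper. Res. Lett.* **10** (1991) 395–402.

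[11] N. Megiddo, "Linear-time algorithms for linear programming in $R^3$ and related problems", *SIAM J. Comput.* **12** (1983) 759–776.

[12] L.M.S. Russo, "Monge properties of sequence alignment", *Theoret. Comput. Sci.* **423** (2012) 30–49.

[13] B. Schieber, "Computing a minimum weight $k$-link path in graphs with the concave Monge property", *J. Algorithms* **29** (1998) 204–222.

[14] J.Z. Wan, "Finding a shortest $M$-link path in a Monge directed acyclic graph", arXiv:2408.00227, 2024.
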